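\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\LARGE\sc Sharp bounds for the relative sample sizes of the moment generating function test and the BHEP test for multinormality\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace*{0.5cm}

{\small\noindent {\bf Abstract.} The test for multinormality of Henze and Jim\'enez-Gamero arises from the BHEP test when the empirical characteristic function is replaced by the empirical moment generating function. If one of these tests detects an alternative with $n$ observations, how many does the other one need? We show that $n^{\kappa+o(1)}$ observations suffice, uniformly over all absolutely continuous alternatives, and we find the best exponent $\kappa$ in both directions. The two exponents are explicit functions of the weight parameters and do not depend on the dimension. For a customary choice of weights, they are $2$ for the BHEP test and about $4.1$ for the moment generating function test. Against normal scale mixtures, the latter exponent drops to $1$. As a by-product, the moment generating function test is consistent without any moment condition, and its error of the second kind decays exponentially.

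\medskip
\noindent AMS classification numbers: 62H15, 62G20, 60E10.\par}

\section{Introduction}\label{sec_intro}

The BHEP tests for multivariate normality, which use the empirical characteristic function, have been studied by Epps and Pulley (1983), Baringhaus and Henze (1988), Cs\"org\H{o} (1989), Henze and Zirkler (1990), Henze and Wagner (1997) and, recently, by Ebner et al.\ (2026) and Gkoumas et al.\ (2026). Their counterparts based on the moment generating function (MGF) are due to Zghoul (2010) and Henze and Koch (2020) in one dimension, and to Henze and Jim\'enez-Gamero (2019) in general. Ebner and Henze (2020) survey both classes.

Henze and Jim\'enez-Gamero compared the two tests by simulation. The MGF test was better against very heavy-tailed alternatives, and it was comparable or worse otherwise. In this paper we determine how large the difference can be, in either direction.

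Let $X_1,X_2,\ldots$ be i.i.d.\ random vectors in $\RR^d$ with an absolutely continuous distribution $P$. The hypothesis $H_0$ states that $P$ is normal. Write $\overline X_n$ for the mean and $S_n=n^{-1}\sum_{j}(X_j-\overline X_n)(X_j-\overline X_n)^\top$ for the covariance matrix of the first $n$ observations, and put $Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n)$. For $z\in\mathbb C^d$, $t\in\RR^d$ and $\lambda>0$, let
\[
M_n(z)=\frac1n\sum_{j=1}^n\exp(z^\top Y_{n,j}),\qquad m(z)=\exp(z^\top z/2),\qquad w_\lambda(t)=\exp(-\lambda\|t\|^2).
\]
The MGF statistic and the BHEP statistic are
\[
T_{n,\beta}=n\int_{\RR^d}|M_n(t)-m(t)|^2w_\beta(t)\dd t,\qquad
B_{n,\gamma}=n\int_{\RR^d}|M_n(\ii t)-m(\ii t)|^2w_\gamma(t)\dd t,
\]
where $\beta>2$ and $\gamma>0$. We have dropped a constant factor from the BHEP statistic, whose usual smoothing parameter is $(2\gamma)^{-1/2}$. Both statistics are affine invariant. Under $H_0$, each converges in law to the squared norm of a non-degenerate centred Gaussian element of a Hilbert space (Henze and Jim\'enez-Gamero, 2019; Henze and Wagner, 1997). In particular, the limit laws are continuous.

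Fix a level $\alpha$ and a power $p$ with $0<\alpha<p<1$. Let $q_n^T$ and $q_n^B$ be the $(1-\alpha)$-quantiles of the two null distributions. These sequences are bounded. The sample sizes that the tests need against $P$ are
\begin{align*}
n_T(P)&=\inf\{n\ge d+2:\ \PP(T_{n,\beta}>q_n^T)\ge p\},\\
n_B(P)&=\inf\{n\ge d+2:\ \PP(B_{n,\gamma}>q_n^B)\ge p\}.
\end{align*}
We will bound each of these numbers by a power of the other, uniformly in $P$ and with the best possible exponents.

We know of no earlier uniform bound in either direction. Local approximate Bahadur slopes and efficiencies of BHEP tests were obtained by Tenreiro (2009), Ebner and Henze (2021) and Meintanis et al.\ (2022), but they refer to fixed families of alternatives. Closer to our question is an example of McCullagh (1994). He noted that multiplying the standard normal density by $1+\frac12\sin(\omega x)$, with $\omega=2\pi$, hardly changes the MGF, and Waller (1995) observed that the characteristic function does reveal the change. Polyanskiy and Wu (2020) showed that the two transforms lead to different rates when the normal law is approximated by compactly supported laws. McCullagh's example also shows that polynomial comparability of two distances cannot be taken for granted. As $\omega\to\infty$, its Kolmogorov distance from the normal law has order $1/\omega$, whereas both transform distances are exponentially small in $\omega^2$.

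Section \ref{sec_main} states the main results. Section \ref{sec_ineq} contains the inequalities between the two transforms on which they rest, and Section \ref{sec_sub} turns these inequalities into statements about power. Least favourable alternatives are constructed in Section \ref{sec_sharp}. Section \ref{sec_mix} deals with normal scale mixtures, and Section \ref{sec_concl} concludes.

Throughout, $\Phi$ is the standard normal distribution in the dimension at hand. The letter $C$ denotes positive constants that may depend on $d$ and on fixed parameters, but not on the distributions or sample sizes considered.

\section{Comparison of the sample sizes}\label{sec_main}

Put $a=\sqrt{1-1/\beta}$ and $b=\sqrt{\gamma/(1+\gamma)}$, and define
\begin{equation}\label{kappa}
\kappa_T=\frac{\artanh a}{\artanh(ab^2)},\qquad
\kappa_B=\max_{0<v\le b}\ \frac{\artanh b}{\artanh v}\Big(2-\beta+\frac{\beta v}{b}\Big).
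\end{equation}
Both exponents are continuous functions of $(\beta,\gamma)$. We have $\kappa_T>1$, and the choice $v=b$ shows that $\kappa_B\ge2$.

\begin{thm}\label{thm_upper}
For each $\varepsilon>0$ there is a constant $C$ such that every absolutely continuous distribution $P$ on $\RR^d$ satisfies
\[
n_T(P)\le C\,n_B(P)^{\kappa_T+\varepsilon},\qquad n_B(P)\le C\,n_T(P)^{\kappa_B+\varepsilon}.
\]
Moreover, if $k=n_B(P)<\infty$, then
\begin{equation}\label{expo}
\PP(T_{n,\beta}\le q_n^T)\le\exp\Big(-\frac{(p-\alpha)^2}{2}\Big\lfloor\frac nk\Big\rfloor\Big)\qquad\text{for all } n\ge Ck^{\kappa_T+\varepsilon}.
\end{equation}
The same holds with the roles of the two tests interchanged.
\end{thm}

Neither exponent can be lowered, whatever the values of $d$, $\beta$ and $\gamma$.

\begin{thm}\label{thm_sharp}
For each $\varepsilon\in(0,1)$ there are sequences $(P_j)$ and $(P_j')$ of absolutely continuous non-normal distributions on $\RR^d$ such that
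\[
\text{a)}\quad \frac{n_T(P_j)}{n_B(P_j)^{\kappa_T-\varepsilon}}\to\infty,\qquad\qquad
\text{b)}\quad \frac{n_B(P_j')}{n_T(P_j')^{\kappa_B-\varepsilon}}\to\infty .
\]
\end{thm}

Henze and Jim\'enez-Gamero (2019) proved consistency of their test against alternatives with an everywhere finite MGF. Ebner and Henze (2020, Section 2.2) conjectured that this condition is superfluous. By Cs\"org\H{o} (1989), $\liminf B_{n,1/2}/n>0$ almost surely for every non-normal $P$. Thus $n_B(P)<\infty$ for $\gamma=1/2$, and \eqref{expo} has the following consequence.

\begin{cor}
For every absolutely continuous non-normal $P$, the probability that the MGF test does not reject $H_0$ tends to zero exponentially fast in $n$.
\end{cor}

\begin{rem}
Write $b=\tanh\tau$ and $v=\tanh\theta$. Then $\kappa_B=2$ means that the concave function $2-\beta+\beta\tanh\theta/\tanh\tau$ lies below $2\theta/\tau$ on $(0,\tau]$. The two functions agree at $\tau$, and comparing their slopes there gives
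\[
\kappa_B=2\quad\Longleftrightarrow\quad\beta\ \ge\ \frac{2\sqrt{\gamma(1+\gamma)}}{\arsinh\sqrt\gamma}.
\]
For the classical choice $\gamma=1/2$, the right-hand side is about $2.63$. Table \ref{tab} lists some values of \eqref{kappa}.
\end{rem}

\begin{table}[ht]
\centering
\caption{The exponents $\kappa_T$ and $\kappa_B$.}\label{tab}
\medskip
\begin{tabular}{|c|c|cccc|}
\hline
$\gamma$ & & $\beta=2.5$ & $\beta=3$ & $\beta=5$ & $\beta=10$\\ \hline
$1/2$ & $\kappa_T$ & 3.905 & 4.105 & 4.695 & 5.553\\
      & $\kappa_B$ & 2.004 & 2 & 2 & 2\\ \hline
$2$   & $\kappa_T$ & 1.806 & 1.878 & 2.100 & 2.439\\
      & $\kappa_B$ & 2.211 & 2.078 & 2 & 2\\ \hline
\end{tabular}
\end{table}

\section{Inequalities between the two transforms}\label{sec_ineq}

For a finite measure $Q$ on $\RR^d$, put $M_Q(z)=\int\exp(z^\top x)\,Q(\mathrm dx)$ and
\[
\Delta_\beta(Q)=\sup_{t\in\RR^d}|M_Q(t)-m(t)|\,\e^{-\beta\|t\|^2/2},\qquad
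\Gamma_\gamma(Q)=\sup_{t\in\RR^d}|M_Q(\ii t)-m(\ii t)|\,\e^{-\gamma\|t\|^2/2}.
\]
Each of these distances is the supremum of its values on the one-dimensional projections of $Q$. We write $Q_R$ for the restriction of $Q$ to $\{\|x\|\le R\}$, without normalization.

\begin{thm}\label{thm_MtoC}
For $0<\varepsilon<1/\kappa_T$ there is a constant $C$ such that
\[
\Gamma_\gamma(Q)\le C\,\Delta_\beta(Q)^{1/\kappa_T-\varepsilon}
\]
for every probability measure $Q$ on $\RR^d$.
\end{thm}

In the other direction we have to truncate, since $M_Q(t)$ may be infinite.

\begin{thm}\label{thm_CtoM}
For $\varepsilon>0$ there is a constant $C$ with the following property. If $R\ge0$ and the probability measure $Q$ on $\RR^d$ satisfies $\Gamma_\gamma(Q)\le\exp(-\kappa_BR^2/(2\beta))$, then
\[
Q(\|x\|>R)\le C\,\e^{-R^2/\beta+\varepsilon R^2},\qquad
\Delta_\beta(Q_R)\le C\,\e^{-R^2/(2\beta)+\varepsilon R^2}.
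\]
\end{thm}

\begin{rem}
In McCullagh's example, $\Delta_\beta$ has order $\e^{-\omega^2/2}$ and $\Gamma_\gamma$ has order $\e^{-b^2\omega^2/2}$. Strict convexity of $\artanh$ on $(0,1)$ gives $\kappa_T>1/b^2$. Sinusoidal perturbations are therefore not the least favourable ones.
\end{rem}

We prepare the proofs with two lemmas for $d=1$. Let $h_0,h_1,\ldots$ be the Hermite polynomials that are orthonormal with respect to $\Phi$, so that $\sum_kh_k(x)y^k/\sqrt{k!}=\e^{xy-y^2/2}$. We use the inequality $|h_k(x)|\le\e^{x^2/4}$ for real $x$ (Indritz, 1961), and Mehler's formula in the form
\begin{equation}\label{mehler}
\sum_{k=0}^\infty\rho^k|h_k(x+\ii y)|^2=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{\rho x^2}{1+\rho}+\frac{\rho y^2}{1-\rho}\Big),\qquad -1<\rho<1.
\end{equation}
The two theorems correspond to two choices of parameters:
\[
\begin{array}{llll}
\text{Case I:}& s=a,&\tau=\artanh a,&\sigma=\artanh(ab^2);\\[2pt]
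\text{Case II:}& s=1/b,&\tau=\artanh b,&\sigma=\artanh(a^2b).
\end{array}
\]
In both cases $0<\sigma<\tau$. For $z=x+\ii y$ and $\theta>0$, put
\begin{gather*}
\psi_k(x)=h_k(\sqrt{2s}\,x)\,\e^{-sx^2/2},\qquad
f_k(z)=h_k(\sqrt{2s}\,z)\,\e^{(1-s)z^2/2},\\
g_k(z)=h_k(\sqrt s\,z)^2\,\e^{(1-s)z^2/2},\qquad
E_\theta(z)=\exp\Big(\frac{1-s\tanh\theta}2\,x^2+\frac{s\coth\theta-1}2\,y^2\Big).
\end{gather*}
On the real line $|\psi_k|\le1$ and $g_k\ge0$, and we have $\int g_k\dd\Phi=s^{-1/2}$. Taking $\rho=\e^{-2\theta}$ in \eqref{mehler} gives
\begin{equation}\label{fg}
\sum_{k=0}^\infty\e^{-2k\theta}|g_k(z)|=\frac{E_\theta(z)}{(1-\e^{-4\theta})^{1/2}},\qquad
|f_k(z)|\le\frac{\e^{k\theta}E_\theta(z)}{(1-\e^{-4\theta})^{1/4}}.
\end{equation}

\begin{lem}\label{lem_coef}
Let $c_k(\zeta)=\sqrt{2s}\int\e^{\zeta x}\psi_k(x)\,\Phi(\mathrm dx)$. There is a constant $C_1>0$ such that, for real $t$,
\begin{align*}
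|c_k(t)|&\le C\e^{-k\tau+\beta t^2/2},& \sum_k\e^{2k\sigma}|c_k(\ii t)|^2&=C_1\e^{\gamma t^2}&&\text{in Case I},\\
|c_k(\ii t)|&\le C\e^{-k\tau+\gamma t^2/2},& \sum_k\e^{2k\sigma}|c_k(t)|^2&=C_1\e^{\beta t^2}&&\text{in Case II}.
\end{align*}
The share of the odd indices in either series tends to $1/2$ as $|t|\to\infty$. For real or purely imaginary $\zeta$,
\begin{equation}\label{expand}
\e^{\zeta x}=\sum_{k=0}^\infty c_k(\zeta)f_k(x),\qquad x\in\RR.
\end{equation}
\end{lem}

\noindent{\sc Proof}. Integration of the generating function of the $h_k$ yields
\[
c_k(\zeta)=\sqrt{\frac{2s}{1+s}}\ \exp\Big(\frac{\zeta^2}{2(1+s)}\Big)\,r^k\,h_k\Big(\frac{\sqrt{2s}\,\zeta}{(1+s)r}\Big),\qquad r^2=\frac{1-s}{1+s}.
\]
We may take $r=\e^{-\tau}$ in Case I and $r=\ii\e^{-\tau}$ in Case II. If $|\zeta|=|t|$, the argument of $h_k$ has squared modulus $2st^2/|1-s^2|$.

In the two inequalities this argument is real, and Indritz's inequality gives the bound $C\e^{-k\tau}\exp\{t^2/(2|1-s^2|)\}$. Here $1/|1-s^2|$ equals $\beta$ in Case I and $\gamma$ in Case II.

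In the two series the argument is imaginary. By \eqref{mehler} with $\rho=\e^{-2(\tau-\sigma)}$, their sum is
\[
C_1\exp\Big(\frac{s\coth(\tau-\sigma)-1}{|1-s^2|}\,t^2\Big).
\]
Since $\coth(\tau-\sigma)=(1-a^2b^2)/(\tanh\tau-\tanh\sigma)$, the coefficient of $t^2$ is $\gamma$ in Case I and $\beta$ in Case II. The claim on odd indices follows by using \eqref{mehler} also with $-\rho$.

Finally, $\sum_kc_k(\zeta)\psi_k$ is the orthogonal expansion of $\e^{\zeta x-x^2/2}$ in $L^2(\RR)$. Its coefficients decay geometrically, so it converges uniformly. This proves \eqref{expand}. \qed

\medskip
Now fix $\delta\in(0,\sigma/2)$. For an integer $\ell\ge1$, define
\[
F(x)=\min_{\delta\le\theta\le\tau+\delta}\e^{2\ell\theta}E_\theta(x),\qquad
A=\big\{x\in\RR:\ |x|\le2\sqrt{\ell/s}\,\cosh(\sigma-\delta)\big\}.
\]
The logarithm of the function being minimized has the nondecreasing derivative $2\ell-sx^2/(2\cosh^2\theta)$. Hence the minimizer $\theta(x)$ satisfies $\theta(x)\le\sigma-\delta$ if and only if $x\in A$.

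Part a) of the next lemma adapts the classical bound on the mass of a measure with given moments in terms of the Christoffel function (Akhiezer, 1965; see also Lindsay and Basak, 2000). In our situation the moments are weighted, and they are known only approximately.

\begin{lem}\label{lem_key}
Let $Q$ be a probability measure on $\RR$. Assume that $\Delta_\beta(Q)\le\e^{-2\ell\tau}$ in Case I, and that $\Gamma_\gamma(Q)\le\e^{-2\ell\tau}$ in Case II. Then the following bounds hold with $C$ independent of $\ell$ and $Q$.
\begin{enumerate}
\item[a)] $\int F\dd Q\le C\e^{3\ell\delta}$.
\item[b)] If $u=\sum_ku_kf_k$ with complex coefficients satisfying $|u_k|\le\e^{-k\sigma}$, then
\[
\Big|\int_Au\dd Q-\int u\dd\Phi\Big|\le C\e^{-2\ell\sigma+5\ell\delta}.
\]
\end{enumerate}
\end{lem}

\noindent{\sc Proof}. Let $f$ be one of the functions $f_k$ or $g_k$. In Case I, $f$ has Gaussian decay along vertical lines. Fourier inversion on the imaginary axis and analytic continuation give $f(x)=\int\e^{tx}\widehat f(t)\dd t$. After shifting the line of integration,
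\[
\widehat f(t)=\frac1{2\pi}\int f(\beta t+\ii y)\,\e^{-t(\beta t+\ii y)}\dd y .
\]
In Case II, $f$ has Gaussian decay along horizontal lines, and $f(x)=\int\e^{\ii tx}\widehat f(t)\dd t$ with
\[
\widehat f(t)=\frac1{2\pi}\int f(x-\ii\gamma t)\,\e^{-\ii t(x-\ii\gamma t)}\dd x .
\]
Note that $E_\tau(x+\ii y)$ equals $\e^{x^2/(2\beta)}$ in Case I and $\e^{y^2/(2\gamma)}$ in Case II. In both cases, Fubini's theorem therefore yields
\[
\Big|\int f\dd(Q-\Phi)\Big|\le C\e^{-2\ell\tau}\iint\frac{|f(x+\ii y)|}{E_\tau(x+\ii y)}\dd x\dd y .
\]
Apply \eqref{fg} with $\theta=\tau+1/(k+1)$. Since $E_\theta(z)/E_\tau(z)\le\exp\{-|z|^2/(C(k+1))\}$, we obtain
\begin{equation}\label{mom}
\Big|\int f_k\dd(Q-\Phi)\Big|\le C(k+1)\e^{(k-2\ell)\tau},\qquad
\int g_k\dd Q\le C+C(k+1)\e^{2(k-\ell)\tau}.
\end{equation}

a) Put $\tau'=\tau+\delta$ and $G=\sum_k\e^{-2\tau'(k-\ell)_+}g_k$. By \eqref{mom}, $\int G\dd Q\le C\ell$. It suffices to show that
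\begin{equation}\label{GF}
G(x)\ge F(x)\exp\big(-2\ell\delta-C\sqrt\ell\,\big),\qquad x\in\RR.
\end{equation}
Fix $x$. For $\theta\in[\delta,\tau']$, let $J$ be a random integer with $\PP(J=k)$ proportional to $\e^{-2k\theta}g_k(x)$. Differentiating the identity in \eqref{fg} shows that $J$ has mean
\[
\mu(\theta)=\frac1{\e^{4\theta}-1}+\frac{sx^2}{4\cosh^2\theta}
\]
and variance $-\mu'(\theta)/2\le C\mu(\theta)$. The same identity and Jensen's inequality give
\[
G(x)\ge\e^{2\ell\theta}E_\theta(x)\exp\big\{-2\theta\,\BE(\ell-J)_+-2(\tau'-\theta)\,\BE(J-\ell)_+\big\}.
\]
If $\mu(\theta)\le\ell$, then $\BE(J-\ell)_+\le C\sqrt\ell$. If $\mu(\theta)\ge\ell$, then $(\ell-J)_+\le\ell\,(\mu(\theta)-J)_+/\mu(\theta)$, and so $\BE(\ell-J)_+\le C\sqrt\ell$. Choose $\theta=\delta$ if $\mu(\delta)\le\ell$, and $\theta=\tau'$ if $\mu(\tau')\ge\ell$. Otherwise choose $\theta$ with $\mu(\theta)=\ell$. Each choice gives \eqref{GF}.

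b) Let $u_*=\sum_{k\le2\ell}u_kf_k$, and apply the inequality in \eqref{fg} with $\theta=\theta(x)$. For $x\in A$ we have $\theta\le\sigma-\delta$, so
\[
|u(x)-u_*(x)|\le C\sum_{k>2\ell}\e^{k(\theta-\sigma)}E_\theta(x)\le C\e^{-2\ell\sigma}F(x).
\]
For $x\notin A$ we have $\theta>\sigma-\delta$, so
\[
|u_*(x)|\le C\sum_{k\le2\ell}\e^{-k\delta}\e^{k(\theta-\sigma+\delta)}E_\theta(x)\le C\e^{-2\ell(\sigma-\delta)}F(x).
\]
By a), $\int|u{\bf 1}_A-u_*|\dd Q\le C\e^{-2\ell\sigma+5\ell\delta}$. Next, \eqref{mom} and $\sigma<\tau$ give $|\int u_*\dd(Q-\Phi)|\le C\ell\e^{-2\ell\sigma}$. Finally, \eqref{fg} with $\theta=\delta$ gives $\int|f_k|\dd\Phi\le C\e^{k\delta}$, whence $\int|u-u_*|\dd\Phi\le C\e^{-2\ell(\sigma-\delta)}$. Adding the three bounds completes the proof. \qed

\medskip
\noindent{\sc Proof} of Theorem \ref{thm_MtoC}. By projection we may assume $d=1$. Since $\Gamma_\gamma(Q)\le2$, we may also assume $0<\Delta_\beta(Q)\le\e^{-2\tau}$. Consider Case I, and let $\ell$ be the largest integer with $\Delta_\beta(Q)\le\e^{-2\ell\tau}$.

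By Lemma \ref{lem_coef}, Lemma \ref{lem_key}\,b) applies to a fixed multiple of $u(x)=\e^{\ii tx-\gamma t^2/2}$, for each $t$. As $s<1$, we have $E_\theta\ge1$ on $\RR$, and thus $F\ge\e^{2\ell(\sigma-\delta)}$ outside $A$. Lemma \ref{lem_key}\,a) then gives $\int_{A^c}|u|\dd Q\le Q(A^c)\le C\e^{-2\ell\sigma+5\ell\delta}$. Consequently $\Gamma_\gamma(Q)\le C\e^{-2\ell\sigma+5\ell\delta}$. Since $\sigma/\tau=1/\kappa_T$ and $\delta$ is arbitrarily small, the assertion follows. \qed

\medskip
\noindent{\sc Proof} of Theorem \ref{thm_CtoM}. We begin with a rough tail bound, valid in any dimension. Let $\chi$ be the convolution of the indicator of $\{\|x\|\le r\}$ with the density of N$_d(0,2\gamma\mathrm I_d)$. Then $0\le\chi\le1$, and $\chi\le1/2$ outside this ball. The Fourier transform of $\chi$ is bounded by $Cr^dw_\gamma$. Integrating $1-\chi$ shows that every probability measure $Q$ satisfies
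\begin{equation}\label{tail}
Q(\|x\|>r)\le2\,\Phi\Big(\|x\|>\frac r{\sqrt{1+2\gamma}}\Big)+Cr^d\int|M_Q(\ii t)-m(\ii t)|\,w_\gamma(t)\dd t .
\end{equation}

The theorem is trivial for bounded $R$, so let $R$ be large. Suppose first that $d=1$, and consider Case II with $\ell=\lfloor\kappa_BR^2/(4\beta\tau)\rfloor$. Then Lemma \ref{lem_key} applies. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to a factor $C\e^{C_0\delta R^2}$, where $C_0$ does not depend on $\delta$.

By definition, $\kappa_B\theta/\tau\ge2-\beta+\beta s\tanh\theta$ for $0<\theta\le\tau$. This implies
\begin{equation}\label{kb}
\e^{2\ell\theta}E_\theta(R)\ge\e^{-2\tau}\,\e^{R^2/\beta},\qquad0<\theta\le\tau.
\end{equation}
By \eqref{tail} and $\kappa_B\ge2$, there is a $K>1$, independent of $\delta$, such that $A\subset[-KR,KR]$ and $Q(|x|>KR)\lesssim\e^{-R^2/\beta}$.

For $|x|\le KR$, put $\theta=\min(\theta(x),\tau)$ and $\lambda(x)=1-s\tanh\theta\ge0$. From $|\theta-\theta(x)|\le\delta$ and \eqref{kb} we get
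\begin{equation}\label{Flow}
F(x)\gtrsim\e^{2\ell\theta}E_\theta(x)\gtrsim\exp\Big(\frac{R^2}\beta+\frac{\lambda(x)}2\,(x^2-R^2)\Big).
\end{equation}
In particular, $F(x)\gtrsim\e^{R^2/\beta}$ for $R<|x|\le KR$. Since $\int F\dd Q\lesssim1$, it follows that $Q(|x|>R)\lesssim\e^{-R^2/\beta}$.

For the second assertion, let $u(x)=\e^{tx-\beta t^2/2}$, so that $u(x)\le\e^{x^2/(2\beta)}$. Since $1-s\tanh\sigma=1/\beta$, inequality \eqref{kb} with $\theta=\sigma$ gives $\e^{-2\ell\sigma}\le C\e^{-R^2/(2\beta)}$. Lemmas \ref{lem_coef} and \ref{lem_key}\,b) therefore yield
\[
\Big|\int_Au\dd Q-\int u\dd\Phi\Big|\lesssim\e^{-R^2/(2\beta)}.
\]
It remains to replace $A$ by $[-R,R]$. We have $\lambda\ge1/\beta$ on $A$, and $\lambda\le1/\beta+s\delta$ outside $A$. Thus $(\lambda(x)-1/\beta)(x^2-R^2)\ge-s\delta R^2$ on the symmetric difference of the two intervals. By \eqref{Flow}, $u\lesssim\e^{-R^2/(2\beta)}F$ on that set. Using $\int F\dd Q\lesssim1$ again, we obtain $\Delta_\beta(Q_R)\lesssim\e^{-R^2/(2\beta)}$. For small $\delta$, this settles the case $d=1$.

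For general $d$, choose finitely many unit vectors $v$ such that $\max_v|v^\top x|\ge(1-\delta)\|x\|$ for all $x$. The univariate result with radius $(1-\delta)R$ gives the first assertion. If $t$ is a multiple of a unit vector $v$, then
\[
\int_{\{|v^\top x|\le R<\|x\|\}}\e^{t^\top x-\beta\|t\|^2/2}\,Q(\mathrm dx)\le\e^{R^2/(2\beta)}\,Q(\|x\|>R).
\]
Hence the second assertion follows from the first one and from the univariate case. \qed

\section{Subsamples of an accepted sample}\label{sec_sub}

Since $P$ need not have any moments, we do not apply the results of Section \ref{sec_ineq} to $P$ itself. We apply them to the empirical distribution of the scaled residuals $Y_{n,j}$, which leads to the following deterministic statement. By convention, a sample with singular covariance matrix is not rejected.

\begin{thm}\label{thm_sub}
Fix $K>0$ and $\varrho>0$. Consider data $x_1,\ldots,x_n\in\RR^d$ with nonsingular covariance matrix, and let $d+2\le k\le n^\varrho$.
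\begin{enumerate}
\item[a)] If $\varrho<1/\kappa_T$ and $T_{n,\beta}\le K$, then the BHEP test rejects at most a proportion $\alpha+o(1)$ of the $\binom nk$ subsamples of size $k$.
\item[b)] If $\varrho<1/\kappa_B$ and $B_{n,\gamma}\le K$, then the MGF test rejects at most a proportion $\alpha+o(1)$ of these subsamples.
\end{enumerate}
The terms $o(1)$ tend to zero as $n\to\infty$, uniformly in the data and in $k$.
\end{thm}

We pass between norms by Sobolev embedding and interpolation. For each $\delta\in(0,1)$ there is an integer $l$ such that
\begin{equation}\label{sob}
\max_{|\nu|\le4}\|\partial^\nu u\|_\infty\le C\|u\|_{H^{4+d}}\le C\|u\|_{L^2}^{1-\delta}\,\|u\|_{H^l}^\delta,\qquad u\in H^l(\RR^d).
\end{equation}
This will be applied to two kinds of functions, with $Q$ of mass at most one.
\begin{itemize}
\item Let $u(t)=(M_Q(t)-m(t))\e^{-\lambda\|t\|^2/2}$, where $M_Q(t)\le C\e^{\lambda'\|t\|^2/2}$ for some $\lambda'\in[1,\lambda)$. Then $|M_Q(z)|\le M_Q(\mathrm{Re}\,z)$ and Cauchy's estimates give $\|u\|_{H^l}\le C$.
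\item Let $u(t)=(M_Q(\ii t)-m(\ii t))\e^{-\lambda\|t\|^2/2}$ with $\lambda>0$. Then $\|u\|_{H^l}\le C(1+\int\|x\|^l\dd Q)$.
\end{itemize}

\begin{lem}\label{lem_null}
Let $Q_j$ be probability measures on $\RR^d$, let $k_j\ge d+2$ be integers, and let $\eta>0$. Suppose that a sample of size $k_j$ is either i.i.d.\ with law $Q_j$, or drawn without replacement from $n_j$ points with empirical distribution $Q_j$, where $k_j/n_j\to0$.
\begin{enumerate}
\item[a)] Suppose that $\sup_j\int\e^{\|x\|^2/\beta'}\dd Q_j<\infty$ and $k_j^{1/2+\eta}\Delta_{\beta'}(Q_j)\to0$ for some $\beta'\in(2,\beta)$. Then the MGF test rejects with probability at most $\alpha+o(1)$.
\item[b)] Suppose that each moment of $Q_j$ is bounded in $j$, and that $k_j^{1/2+\eta}\Gamma_{\gamma'}(Q_j)\to0$ for some $\gamma'\in(0,\gamma)$. Then the BHEP test rejects with probability at most $\alpha+o(1)$.
\end{enumerate}
In both cases, the first and second moments of $Q_j$ differ from those of $\Phi$ by $o(k_j^{-1/2})$.
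\end{lem}

\noindent{\sc Proof}. The claim on moments follows from \eqref{sob} at $t=0$, with $\delta$ small. Either set of assumptions implies that $Q_j\to\Phi$ weakly. By passing to subsequences, we may assume that $k=k_j$ is constant or tends to infinity.

If $k$ is constant, the sample converges in law to an i.i.d.\ normal sample. The statistic is real analytic on the open set of samples with nonsingular covariance matrix, and this set is connected because $k\ge d+2$. If the statistic is constant there, the test never rejects. Otherwise its null distribution has no atoms, and the rejection probability converges to its value under $H_0$.

Now let $k\to\infty$. Put $(\iota,\lambda',\lambda)=(1,\beta',\beta)$ in a) and $(\iota,\lambda',\lambda)=(\ii,\gamma',\gamma)$ in b), and fix $\lambda''\in(\lambda',\lambda)$. Consider the continuous map
\[
\Psi(x)=\big(t\mapsto\e^{\iota t^\top x},\ x,\ xx^\top\big)\in L^2(w_{\lambda''})\times\RR^d\times\RR^{d\times d}.
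\]
We have $\|\Psi(x)\|^2\le C\e^{\|x\|^2/\lambda''}$ in a) and $\|\Psi(x)\|^2\le C(1+\|x\|^4)$ in b). Thus $\|\Psi\|^2$ is uniformly integrable under the $Q_j$, and $Q_j\circ\Psi^{-1}\to\Phi\circ\Psi^{-1}$ in the quadratic Wasserstein metric (Bickel and Freedman, 1981, Section 8). Moreover, $\int\Psi\dd(Q_j-\Phi)=o(k^{-1/2})$.

We claim that the sample $X_1,\ldots,X_k$ can be coupled with i.i.d.\ standard normal vectors $Z_1,\ldots,Z_k$ so that
\begin{equation}\label{couple}
k^{-1/2}\sum_{i=1}^k\big(\Psi(X_i)-\Psi(Z_i)\big)=o_\PP(1).
\end{equation}
In the i.i.d.\ case, take independent optimally coupled pairs and compute the second moment. In the other case, let $y_1,\ldots,y_n$ be the given points, where $n=n_j$. Take an i.i.d.\ standard normal sample of size $n$, and label it $z_1,\ldots,z_n$ so as to minimize $W=n^{-1}\sum_i\|D_i\|^2$, where $D_i=\Psi(y_i)-\Psi(z_i)$. This minimum is the squared Wasserstein distance of the two empirical distributions, so $W=o_\PP(1)$. Draw the same $k$ random indices from both lists. The selected $z_i$ form an i.i.d.\ normal sample. Given the two lists, the left-hand side of \eqref{couple} has variance at most $W$, and its mean is $\sqrt k\,n^{-1}\sum_iD_i=o(1)+O_\PP(\sqrt{k/n})$. This proves the claim.

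By \eqref{couple} and the central limit theorem in Hilbert spaces, $k^{-1/2}\sum_i(\Psi(X_i)-\int\Psi\dd\Phi)$ has the same Gaussian limit as for standard normal data. Let $U_k$ be its first component. For a symmetric matrix $\Lambda$ and a vector $\mu$, put $L_{\Lambda,\mu}f(t)=\e^{-\iota t^\top\Lambda\mu}f(\Lambda t)$. With $\Lambda=S_k^{-1/2}$, $\mu=\overline X_k$ and $m_\iota(t)=m(\iota t)$, we have
\[
\sqrt k\,\big(M_k(\iota\,\cdot)-m_\iota\big)=L_{\Lambda,\mu}U_k+\sqrt k\,\big(L_{\Lambda,\mu}m_\iota-m_\iota\big).
\]
A change of variables shows that the operators $L_{\Lambda,\mu}:L^2(w_{\lambda''})\to L^2(w_\lambda)$ are uniformly bounded for $(\Lambda,\mu)$ near $(\mathrm I_d,0)$. Approximating $f$ by compactly supported continuous functions, we see that $L_{\Lambda,\mu}f$ is jointly continuous in $(\Lambda,\mu,f)$. Also, $(\Lambda,\mu)\mapsto L_{\Lambda,\mu}m_\iota\in L^2(w_\lambda)$ is differentiable at $(\mathrm I_d,0)$, by dominated convergence. The delta method and the continuous mapping theorem now show that the statistic has the same limit law as under $H_0$. This law is continuous, so the distribution functions converge uniformly, and the assertion follows. \qed

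\medskip
\noindent{\sc Proof} of Theorem \ref{thm_sub}. It suffices to consider an arbitrary sequence of admissible data sets and values of $k$, with $n\to\infty$. Let $Q$ be the empirical distribution of the scaled residuals. By affine invariance, we may draw the subsamples from these residuals. Note that $k/n\to0$.

a) By convexity, $M_Q(t)$ is at most the average of $M_Q$ over the unit ball centred at $t$. Hence $T_{n,\beta}\le K$ implies
\begin{equation}\label{subg}
M_Q(t)\le C\exp\big(\beta(\|t\|+1)^2/2\big),\qquad t\in\RR^d.
\end{equation}
In particular, each moment of $Q$ is bounded. For any $\beta_1>\beta$, inequality \eqref{sob} gives $\Delta_{\beta_1}(Q)\le n^{-1/2+o(1)}$. Choose $\beta_1>\beta$, $\gamma'\in(0,\gamma)$ and $\varrho'$ with $\varrho<\varrho'<1/\kappa_T(\beta_1,\gamma')$. Theorem \ref{thm_MtoC} yields $\Gamma_{\gamma'}(Q)=O(n^{-\varrho'/2})$, and Lemma \ref{lem_null}\,b) applies.

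b) Put $r=\log n$. By \eqref{tail} and the Cauchy--Schwarz inequality, $Q(\|x\|>r)\le n^{-1/2+o(1)}$. The moments of $Q_r$ are bounded by powers of $\log n$. Applying \eqref{sob} to $Q_r$ and then restoring the omitted mass, we find $\Gamma_\gamma(Q)\le n^{-1/2+o(1)}$.

Choose $2<\beta_1<\beta'<\beta$ and $\varrho'$ with $\varrho<\varrho'<1/\kappa_B(\beta_1,\gamma)$, and put $R^2=\beta_1\varrho'\log n$. For large $n$, Theorem \ref{thm_CtoM} with parameter $\beta_1$ applies to every radius in $[0,R]$. It gives
\[
\int\e^{\|x\|^2/\beta'}\dd Q_R\le C,\qquad Q(\|x\|>R)\le n^{-\varrho'+o(1)},\qquad\Delta_{\beta'}(Q_R)\le n^{-\varrho'/2+o(1)}.
\]
With probability tending to one, a random subsample therefore lies in $\{\|x\|\le R\}$. Given this event, it is drawn without replacement from points with empirical distribution $Q_R/Q_R(\RR^d)$. These distributions satisfy the assumptions of Lemma \ref{lem_null}\,a). \qed

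\medskip
The last step uses the concentration of averages over subsamples, as in Politis and Romano (1994).

\medskip
\noindent{\sc Proof} of Theorem \ref{thm_upper}. Suppose that $k=n_B(P)<\infty$. Let $U$ be the proportion of the subsamples of size $k$ of $X_1,\ldots,X_n$ that the BHEP test rejects. This is a $U$-statistic of degree $k$ whose kernel takes values in $\{0,1\}$, and $\BE U\ge p$. By Hoeffding (1963),
\[
\PP(U\le p-x)\le\exp\big(-2\lfloor n/k\rfloor x^2\big),\qquad x>0.
\]
Apply Theorem \ref{thm_sub}\,a) with $K=\sup_nq_n^T$ and $\varrho=1/(\kappa_T+\varepsilon)$. If $n\ge Ck^{\kappa_T+\varepsilon}$ with $C$ large enough, then $T_{n,\beta}\le q_n^T$ implies $U\le(\alpha+p)/2$. This proves \eqref{expo}. For large $C$, the right-hand side of \eqref{expo} is at most $1-p$, which gives the bound for $n_T(P)$. The other direction follows in the same way from Theorem \ref{thm_sub}\,b). \qed

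\section{Least favourable alternatives}\label{sec_sharp}

The MGF test loses most against a perturbation of the normal density by a Hermite function. The BHEP test loses most against a rare group of outliers whose effect on the characteristic function is partly cancelled by a change in the bulk.

\medskip
\noindent{\sc Proof} of Theorem \ref{thm_sharp}\,a). Consider Case I with some $\beta'\in(2,\beta)$ in place of $\beta$, and let $0<\delta<(\tau-\sigma)/3$. For odd $k$, let $P_k$ have the density $1+k^{-1}\psi_k(x_1)$ with respect to $\Phi$, where $x_1$ is the first coordinate of $x$. This is a probability density, since $\psi_k$ is odd and $|\psi_k|\le1$. We have
\[
M_{P_k}(z)-m(z)=\frac{c_k(z_1)}{k\sqrt{2s}}\exp\Big(\frac{z_2^2+\dots+z_d^2}2\Big).
\]
Lemma \ref{lem_coef} gives $\Delta_{\beta'}(P_k)\le C\e^{-k\tau}$. Thus Lemma \ref{lem_null}\,a) applies to any sequence of sample sizes not exceeding $\e^{2k(\tau-\delta)}$. It follows that
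\begin{equation}\label{lowT}
n_T(P_k)>\e^{2k(\tau-\delta)}\qquad\text{for all large odd }k.
\end{equation}

Next, let $D_k^2=\int|M_{P_k}(\ii t)-m(\ii t)|^2w_\gamma(t)\dd t$. This is a constant multiple of $k^{-2}\int_\RR|c_k(\ii t)|^2\e^{-\gamma t^2}\dd t$. By Lemma \ref{lem_coef}, $\sum_{k\text{ odd}}k^2\e^{2k\sigma}D_k^2=\infty$. Hence $D_k\ge\e^{-k(\sigma+\delta)}$ for infinitely many odd $k$, and we keep only these $k$.

Take a sample of size $n=\lceil\e^{2k(\sigma+2\delta)}\rceil$ from $P_k$. The fourth moments of $P_k$ are bounded, so the last assertion of Lemma \ref{lem_null} shows that $\overline X_n$ and $S_n-\mathrm I_d$ are $O_\PP(n^{-1/2})$. Therefore
\[
\Big|M_n(\ii t)-\frac1n\sum_{j=1}^n\e^{\ii t^\top X_j}\Big|\le\frac{\|t\|}n\sum_{j=1}^n\|Y_{n,j}-X_j\|=\|t\|\,O_\PP(n^{-1/2}).
\]
The empirical characteristic function of the $X_j$ has variance at most $1/n$ at each point. Thus $\sqrt{B_{n,\gamma}}\ge\sqrt n\,D_k-O_\PP(1)$, which tends to infinity in probability. So $n_B(P_k)\le n$ for large $k$.

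Compare this with \eqref{lowT}. The ratio $(\tau-\delta)/(\sigma+2\delta)$ exceeds $\kappa_T-\varepsilon$ if $\delta$ and $\beta-\beta'$ are small, which completes the proof. \qed

\medskip
\noindent{\sc Proof} of Theorem \ref{thm_sharp}\,b). Consider Case II with some $\gamma'\in(0,\gamma)$ in place of $\gamma$. By continuity, we can choose $\gamma'$, $\theta\in(0,\tau)$ and $\delta\in(0,1/2)$ such that
\[
\kappa:=\frac\tau\theta\,(2-\beta+\beta s\tanh\theta)\qquad\text{satisfies}\qquad(1-\delta)^2\kappa>\kappa_B-\varepsilon>1 .
\]
For $R\to\infty$, put
\[
\ell=\Big\lfloor\frac{(1-\delta)\kappa R^2}{4\beta\tau}\Big\rfloor,\qquad\pi_R=\frac{c\,\e^{-2\ell\theta}}{E_\theta(R+1)},
\]
where $c>0$ is a small constant. With $\delta_1=\delta\kappa\theta/(2\tau)\in(0,\delta)$, we have
\begin{equation}\label{piR}
\log(1/\pi_R)=(1-\delta_1)R^2/\beta+O(R).
\end{equation}

Let $\mathcal U$ be the uniform distribution on $[R,R+1]$, put $\bar f_k=\int f_k\dd\mathcal U$, and define
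\[
Q=\pi_R\,\mathcal U+\Big(1-\pi_R\sqrt{2s}\sum_{k\le2\ell}\bar f_k\,\psi_k\Big)\Phi .
\]
As $s\tanh\theta<1$, \eqref{fg} gives $|\bar f_k|\le C\e^{k\theta}E_\theta(R+1)$. For small $c$, the factor in front of $\Phi$ therefore lies in $[1/2,3/2]$. By \eqref{expand},
\[
M_Q(\ii t)-m(\ii t)=\pi_R\sum_{k>2\ell}\bar f_k\,c_k(\ii t).
\]
Lemma \ref{lem_coef} and $\theta<\tau$ now give $\Gamma_{\gamma'}(Q)\le C\e^{-2\ell\tau}$. In particular, $Q(\RR)=1+O(\e^{-2\ell\tau})$.

Let $P_R'$ be the product of $Q/Q(\RR)$ and $d-1$ standard normal laws. Each of its moments is bounded in $R$, and $\Gamma_{\gamma'}(P_R')\le C\e^{-2\ell\tau}$. Lemma \ref{lem_null}\,b) yields
\begin{equation}\label{lowB}
n_B(P_R')>\exp\big((1-\delta)^2\kappa R^2/\beta\big)\qquad\text{for large }R.
\end{equation}

Put $n=\lceil R/\pi_R\rceil$. By \eqref{piR}, $n\le\e^{R^2/\beta}$ for large $R$. In view of \eqref{lowB}, it suffices to show that the power of the MGF test at this sample size tends to one. Let $v=(R,0,\ldots,0)^\top$ and
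\[
\xi(x)=\exp\Big(\frac{\|x+v\|^2}{4\beta}-\frac{R^2}{2\beta}\Big),\qquad L=\frac13\,\e^{R^2/(2\beta)}.
\]
Up to a constant factor, $\xi(x)$ is the inner product in $L^2(w_\beta)$ of $\e^{t^\top x}$ with the unit vector proportional to $\e^{t^\top v}$. The Cauchy--Schwarz inequality thus gives $\int\xi\dd\Phi\le C$ and
\begin{equation}\label{CS}
\Big|\sum_{j=1}^n\xi(Y_{n,j})-n\int\xi\dd\Phi\Big|\le C\sqrt{n\,T_{n,\beta}}.
\end{equation}
Since $\delta_1<1/2$, we also have $\BE\xi(X_1)\le C+\pi_RL\e^{O(R)}=O(1)$.

As in a), $\overline X_n$ and $S_n-\mathrm I_d$ are $O_\PP(n^{-1/2})$. Moreover, $\max_j\|X_j\|=O_\PP(R)$. Hence $\xi(Y_{n,j})/\xi(X_j)=1+O_\PP(R^2n^{-1/2})$ uniformly in $j$, and \eqref{piR} gives
\begin{equation}\label{repl}
\sum_{j=1}^n\xi(Y_{n,j})-\sum_{j=1}^n\xi(X_j)=O_\PP(R^2\sqrt n)=o_\PP(L).
\end{equation}

Let $\mathcal C(\zeta)=\sup_x\PP(x\le\zeta\le x+L)$ denote the concentration function of a random variable $\zeta$. For i.i.d.\ $\zeta_j$, the Kolmogorov--Rogozin inequality (Rogozin, 1961) states that
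\[
\mathcal C(\zeta_1+\dots+\zeta_n)\le C\big\{n\,(1-\mathcal C(\zeta_1))\big\}^{-1/2}.
\]
We have $\xi(x)\ge3L$ whenever $x_1\ge R$, so $\PP(\xi(X_1)\ge3L)\ge\pi_R/2$ for large $R$. On the other hand, $\PP(\xi(X_1)\le L)\to1$. Thus $1-\mathcal C(\xi(X_1))\ge\pi_R/2$, and $\mathcal C(\sum_j\xi(X_j))\le CR^{-1/2}$. Together with \eqref{CS} and \eqref{repl}, this shows that $\PP(T_{n,\beta}\le q_n^T)\to0$. \qed

\section{The case of normal scale mixtures}\label{sec_mix}

Heavy tails alone do not protect the MGF test. For each $k$, the bounds on $n_T(P_k)$ and $n_B(P_k)$ in Section \ref{sec_sharp} rest on finitely many strict inequalities for rejection probabilities. They persist if $P_k$ is contaminated with a sufficiently small Cauchy component.

However, the Student and elliptical stable laws in the i.i.d.\ power table of Henze and Jim\'enez-Gamero (2019) have more structure. They are {\em normal scale mixtures}, that is, nonsingular affine images of the law of $\sqrt VZ$, where $Z$ has law $\Phi$ and $V>0$ is independent of $Z$. In this class, only the BHEP test can lose a power of the sample size.

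\begin{thm}\label{thm_mix}
Let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[a)] There is a constant $C$ such that $n_T(P)\le C\,n_B(P)^{1+\varepsilon}$ for every normal scale mixture $P$.
\item[b)] The ratio $n_B(P)/n_T(P)^{2-\varepsilon}$ is unbounded over the non-normal members of this class.
\end{enumerate}
\end{thm}

\noindent{\sc Proof}. Let $K=\sup_nq_n^T$. Inserting $t=Y_{n,j}/\beta$ into \eqref{subg} shows that
\begin{equation}\label{maxY}
T_{n,\beta}\le K\quad\Longrightarrow\quad\max_j\|Y_{n,j}\|^2\le C\log n .
\end{equation}

a) Fix $\delta\in(0,1/3)$. We first show that, uniformly over all normal scale mixtures,
\begin{equation}\label{joint}
\PP\big(T_{n,\beta}\le K,\ B_{n,\gamma/2}>n^\delta\big)\to0 .
\end{equation}
By conditioning and affine invariance, it suffices to treat $X_j=\sqrt{V_j}Z_j$, where the $V_j$ are deterministic, may depend on $n$, and satisfy $n^{-1}\sum_jV_j=1$. Let $V_1$ be the largest of them. After passing to subsequences, there are two cases.

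Suppose that $V_1>\log^2n$. Since $\overline X_n$ and $\tr S_n$ are $O_\PP(1)$ and $\|Y_{n,1}\|^2\ge\|X_1-\overline X_n\|^2/\tr S_n$, we have $\|Y_{n,1}\|^2/\log n\to\infty$ in probability. Then \eqref{joint} follows from \eqref{maxY}.

Suppose that $V_1\le\log^2n$. Write $O^*$ for terms of order $O_\PP(n^{-1/2}(\log n)^C)$, and put $v_n=n^{-1}\sum_j(V_j-1)^2$. By Chebyshev's inequality, $\overline X_n$ and $S_n-\mathrm I_d$ are $O^*$, and hence so is $\max_j\|Y_{n,j}-X_j\|$. The empirical fourth moment of the first coordinates of the $Y_{n,j}$ is therefore $3+3v_n+O^*$. If $T_{n,\beta}\le K$, then \eqref{sob} and \eqref{subg} show that this moment differs from $3$ by at most $n^{-1/2+o(1)}$. On this event, $v_n\le n^{-1/2+o(1)}+O^*$. Taylor's formula gives
\[
\Big|\frac1n\sum_{j=1}^n\e^{-V_j\|t\|^2/2}-\e^{-\|t\|^2/2}\Big|\le\frac{v_n\|t\|^4}8 .
\]
The average on the left is the mean of the empirical characteristic function of the $X_j$, whose variance is at most $1/n$. It follows that $(B_{n,\gamma/2}/n)^{1/2}\le Cv_n+O^*$, which proves \eqref{joint}.

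Now assume that $T_{n,\beta}\le K$ and $B_{n,\gamma/2}\le n^\delta$. By \eqref{subg}, the empirical distribution $Q$ of the scaled residuals has bounded moments, and \eqref{sob} gives $\Gamma_{\gamma/2}(Q)\le Cn^{-1/2+\delta}$. By Lemma \ref{lem_null}\,b), the BHEP test rejects at most a proportion $\alpha+o(1)$ of the subsamples of size $k$, uniformly for $d+2\le k\le n^{1-3\delta}$. If $k=n_B(P)\le n^{1-3\delta}$, the argument used for Theorem \ref{thm_upper}, together with \eqref{joint}, yields
\[
\PP(T_{n,\beta}\le q_n^T)\le o(1)+\exp\big(-(p-\alpha)^2\lfloor n/k\rfloor/2\big),
\]
uniformly in $P$. The right-hand side tends to zero. Since $\delta$ is arbitrarily small, a) follows.

b) For $h\downarrow0$, let $P=(1-h)\Phi+h\,\mathrm N_d(0,\log^2(1/h)\,\mathrm I_d)$. Each moment of $P$ is bounded, and $\Gamma_{\gamma/2}(P)\le2h$. Lemma \ref{lem_null}\,b) gives $n_B(P)\ge h^{-2+o(1)}$.

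With probability tending to one, a sample of size $n=\lceil h^{-1}\log(1/h)\rceil$ contains an observation from the second component. Since $\overline X_n\to0$ and $S_n\to\mathrm I_d$ in probability, $\max_j\|Y_{n,j}\|^2/\log n\to\infty$ in probability. By \eqref{maxY}, $n_T(P)\le n$ for small $h$. \qed

\section{Conclusions}\label{sec_concl}

The MGF test and the BHEP test detect the same absolutely continuous alternatives, and the sample sizes they need are polynomially related. The optimal exponents are given by \eqref{kappa} in every dimension. The worst-case exponent of the BHEP test is at least $2$, and it equals $2$ once $\beta$ passes an explicit threshold. The exponent of the MGF test can be considerably larger, and it grows without bound as $\beta\to\infty$. Against normal scale mixtures it equals $1$, in line with the simulations of Henze and Jim\'enez-Gamero (2019).

These results are sharp at the level of exponents. The constants are not explicit, and we do not know whether the factors $n^\varepsilon$ can be replaced by powers of $\log n$. We have also not treated GARCH residuals, for which the subsampling argument would have to be modified.

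\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Akhiezer, N.I. (1965). {\em The Classical Moment Problem}. Oliver and Boyd, Edinburgh.
\item Baringhaus, L. and Henze, N. (1988). A consistent test for multivariate normality based on the empirical characteristic function. {\em Metrika} 35, 339--348.
\item Bickel, P.J. and Freedman, D.A. (1981). Some asymptotic theory for the bootstrap. {\em Ann. Statist.} 9, 1196--1217.
\item Cs\"org\H{o}, S. (1989). Consistency of some tests for multivariate normality. {\em Metrika} 36, 107--116.
\item Ebner, B., Edelmann, D., Henze, N., Ouimet, F. and Richards, D. (2026). Spectral analysis of Gaussian integral operators arising in BHEP tests. arXiv:2609.28464.
\item Ebner, B. and Henze, N. (2020). Tests for multivariate normality---a critical review with emphasis on weighted $L^2$-statistics. {\em TEST} 29, 845--892.
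\item Ebner, B. and Henze, N. (2021). Bahadur efficiencies of the Epps--Pulley test for normality. arXiv:2106.13962.
\item Epps, T.W. and Pulley, L.B. (1983). A test for normality based on the empirical characteristic function. {\em Biometrika} 70, 723--726.
\item Gkoumas, N., Papadatos, N. and Trevezas, S. (2026). Hermite spectra and kernel factorization for Gaussian-weighted tests of normality. arXiv:2609.14395.
\item Henze, N. and Jim\'enez-Gamero, M.D. (2019). A new class of tests for multinormality with i.i.d.\ and GARCH data based on the empirical moment generating function. {\em TEST} 28, 499--521. arXiv:1711.07199.
\item Henze, N. and Koch, S. (2020). On a test of normality based on the empirical moment generating function. {\em Statist. Papers} 61, 17--29.
\item Henze, N. and Wagner, T. (1997). A new approach to the BHEP tests for multivariate normality. {\em J. Multivariate Anal.} 62, 1--23.
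\item Henze, N. and Zirkler, B. (1990). A class of invariant consistent tests for multivariate normality. {\em Comm. Statist. Theory Methods} 19, 3595--3617.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.} 58, 13--30.
\item Indritz, J. (1961). An inequality for Hermite polynomials. {\em Proc. Amer. Math. Soc.} 12, 981--983.
\item Lindsay, B.G. and Basak, P. (2000). Moments determine the tail of a distribution (but not much else). {\em Amer. Statist.} 54, 248--251.
\item McCullagh, P. (1994). Does the moment-generating function characterize a distribution? {\em Amer. Statist.} 48, 208.
\item Meintanis, S.G., Milo\v{s}evi\'c, B. and Obradovi\'c, M. (2022). Bahadur efficiency for certain goodness-of-fit tests based on the empirical characteristic function. arXiv:2201.08604.
\item Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. {\em Ann. Statist.} 22, 2031--2050.
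\item Polyanskiy, Y. and Wu, Y. (2020). Note on approximating the Laplace transform of a Gaussian on a complex disk. arXiv:2008.13372.
\item Rogozin, B.A. (1961). An estimate for concentration functions. {\em Theory Probab. Appl.} 6, 94--97.
\item Tenreiro, C. (2009). On the choice of the smoothing parameter for the BHEP goodness-of-fit test. {\em Comput. Statist. Data Anal.} 53, 1038--1053.
\item Waller, L.A. (1995). Does the characteristic function numerically distinguish distributions? {\em Amer. Statist.} 49, 150--152.
\item Zghoul, A.A. (2010). A goodness of fit test for normality based on the empirical moment generating function. {\em Comm. Statist. Simulation Comput.} 39, 1292--1304.
\end{list}}

\end{document}
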